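# Separating one-inflation from arbitrary unobserved heterogeneity in capture–recapture inference for abundance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An excess of individuals captured exactly once may be caused by one-inflation or by unobserved heterogeneity, and the two explanations move abundance estimates in opposite directions. Existing methods choose between them by restricting the form of the heterogeneity. We show that one continuous covariate makes this unnecessary. In binomial and Poisson regression models with a nonparametric random effect, the zero-truncated data identify the amount of one-inflation, its mechanism and the abundance $N$. We construct tests that are valid in finite samples for every random-effect distribution and that detect one-inflation at the optimal rate $N^{-1/2}$. For bounded random effects, we construct a finite-sample confidence interval for $N$ of minimax length. With $K\ge4$ capture occasions, its relative length has exact order $\{N(\log N)^{2K-2}\}^{-\gamma/2}$, where $\gamma$ is an explicit ratio of elliptic integrals. For Poisson counts the optimal rate is slower than any power of $N$, and we find its sharp exponent. Constant one-inflation does not change these rates. In the binomial model, covariate-dependent one-inflation costs exactly a factor of $\log N$.

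## 1 Introduction

Registers of drug users, offenders or marked animals usually contain many individuals who were seen only once. These singletons may be the visible part of a large group that is hard to catch. They may instead be ordinary individuals who avoid recapture. The explanation matters greatly. From 274 methamphetamine users in Bangkok, Liu et al. (2022) obtained abundance estimates of 2725, 554 and 295, according to whether they assumed no one-inflation or one of two mechanisms for it.

Heterogeneity that is explained by covariates can be handled by regression (Huggins, 1989). The unexplained part is a well-known obstacle. If its distribution is unspecified, binomial counts without covariates do not identify the abundance, even when capture probabilities are bounded away from zero (Huggins, 2001; Link, 2003, 2004). The usual responses are to restrict the mixing distribution (Holzmann et al., 2006), to estimate a lower bound (Chao, 1987; Mao and Lindsay, 2007; Mao, 2008), or to count only the sufficiently observable individuals (Johndrow et al., 2016).

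One-inflated capture–recapture models were introduced by Godwin and Böhning (2017). Unobserved heterogeneity has since been added through negative binomial and finite mixture models (Godwin, 2017, 2019). Farcomeni and Scacciatelli (2013) combined covariates and a behavioural response with a parametric frailty. Without covariates, Böhning and van der Heijden (2019) showed that fitting a one-inflated model amounts to discarding the singletons. Liu et al. (2022) developed score tests and empirical likelihood intervals under both inflation mechanisms, assuming that the covariates explain all heterogeneity. Their discussion suggests a further parametric family for the part that remains.

This literature leaves two questions open. Can the data distinguish one-inflation from heterogeneity of unknown form? If so, how accurately can the abundance be estimated? We answer both in the models of Liu et al. (2022), enlarged by a nonparametric random effect that is independent of the covariates.

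Our contribution has four parts. First, a continuous covariate identifies the whole model, even when its effect is an unknown smooth function. Second, one-inflation and its mechanism can be tested at the parametric rate, with no restriction on the random effect under the null hypothesis. Third, we determine the minimax rate for the abundance and attain it with an interval that has finite-sample coverage. Fourth, we find the exact price of letting the inflation depend on the covariates.

Several ideas come from other fields. Regressors identify mixing distributions in duration and choice models (Elbers and Ridder, 1982; Fox et al., 2012), although there the number of units is observed. Our test statistic is an integrated conditional moment statistic in the sense of Bierens (1982). Power laws for analytic continuation from noisy data are studied by Demanet and Townsend (2019) and Grabovsky and Hovsepyan (2020), and our Lemma 2 uses the classical contour arguments of Carleman and Faber. The Poisson bounds use Chebyshev approximation and moment matching, as in Wu and Yang (2019); see also Ali (2026). The main new ingredient is a set of differential identities that survive zero-truncation and do not involve the mixing distribution.

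Section 2 presents the model, the procedures and their properties. Section 3 treats covariate-dependent inflation, and Section 4 contains a discussion. The proofs are in the Supporting Information, which follows the references.

## 2 Inference under one-inflated regression models with unobserved heterogeneity

### 2.1 Model and data

The $N$ members of a closed population carry independent copies of $(X,U,Y)$. The covariate $X$ has an unknown distribution $F$ on a known compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior. The unobserved catchability $U$ is independent of $X$ and has an unknown distribution $G$ on $(0,\infty)$. The number of captures is $Y$.

Let $f(y;s)$ be the mass function of either $\mathrm{Bi}\{K,s/(1+s)\}$, with $K\ge4$, or the Poisson distribution with mean $s$. With the index $t=\beta^\top x$, put
$$f_y(t)=\int f(y;ue^{t})\,dG(u).$$
The intercept is absorbed into $U$. Given $X=x$, the count has mass function
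$$
h(y,x)=\begin{cases}
w_1f_0(t),&y=0,\\
1-w_1+w_1(1-w_2)\{1-f_0(t)\}+w_1w_2f_1(t),&y=1,\\
w_1w_2f_y(t),&y\ge2,
\end{cases}\tag{1}
$$
where $0<w_1,w_2\le1$. When $w_2=1$, this is the zero-truncated one-inflated model. When $w_1=1$, it is the one-inflated zero-truncated model. Liu et al. (2022) studied these two cases with degenerate $G$.

We observe $(x_i,y_i)$, $i=1,\dots,n$, for the individuals with $Y>0$. Write $\theta=(\beta,G,w_1,w_2)$, $q=1-w_1f_0$ and $\alpha=\mathrm{pr}(Y=0)$. True values are denoted by $N_0,\theta_0,\beta_0,G_0$, or by a superscript $0$. A function of $t$ is also regarded as a function of $x$, and a prime denotes differentiation with respect to $t$.

### 2.2 Identification

For $k=1,\dots,K$, define $T_k$, $m_k$ and two constants as follows. In the Poisson case we set $K=4$.

| Model | $T_k(y)$ | $m_k(t)$, with $s=ue^t$ | $c_k$ | $\tau$ |
|---|---|---|---|---|
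| Binomial | $\binom yk/\binom Kk$ | $\int\{s/(1+s)\}^k\,dG(u)$ | $k$ | $1/K$ |
| Poisson | $k!\,I(y=k)$ | $\int s^ke^{-s}\,dG(u)$ | $1$ | $1$ |

In both models $m_k=\sum_yT_k(y)f_y$, and differentiation gives
$$m_k'=km_k-c_km_{k+1}.\tag{2}$$
The functions $e_k(x)=\mathbb E\{T_k(Y)\mid X=x,Y>0\}$ are observable. With $\nu=w_1w_2/q$ and $\kappa=(1-w_1)/w_1$, model (1) gives
$$e_1=\tau(1-w_2)+\nu(m_1+\tau\kappa),\qquad e_k=\nu m_k\quad(k\ge2).\tag{3}$$
Thus the ratios $m_k/m_2$ for $k\ge2$ are unaffected by truncation and inflation, and (2) links them across covariate values.

**Theorem 1.** *Suppose that $F$ has support $\mathcal X$. In (1), let the index be any nonconstant continuously differentiable function $t(x)$, normalized to vanish at a given point. Then the distribution of $(X,Y)$ given $Y>0$ determines $t(\cdot)$, $G$, $w_1$, $w_2$, $F$ and $\alpha$.*

**Remark 1.** To see the role of the covariate, add to $G$ a mass proportional to $1/\varepsilon$ at the point $\varepsilon$, and let $\varepsilon\to0$. In the limit this adds only singletons to the observed distribution. If the index is constant, heterogeneity can therefore imitate any amount of one-inflation. Otherwise these singletons appear in proportion to $e^t$, while those due to $w_1$ and $w_2$ appear in proportion to $1$ and $1-f_0(t)$. The three patterns differ.

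### 2.3 Tests for the existence of one-inflation

From now on the index is linear, and $|\beta|\le B$ for a known $B$. Fix $\delta\in(0,1/2)$. If $n<16$, we accept every $\theta$.

Partition $\mathcal X$ into the Voronoi cells of a maximal $\eta_n$-separated subset, where $\eta_n=n^{-1/(2d)}$. Let $\omega_i$ be the volume of the cell containing $x_i$, divided by the number of observations in that cell. Put $\xi_{ik}=T_k(y_i)-e_k(x_i;\theta)$. For a complex function $\chi$ of modulus one, define
$$
S(\theta;\chi)=\frac{\sum_{k=1}^K\sum_{i,l=1}^n\omega_i\omega_l\,\xi_{ik}\xi_{lk}\,\chi(x_i)\overline{\chi(x_l)}\,e^{-|x_i-x_l|}}
{\sum_{k=1}^K\sum_{i=1}^n\omega_i^2\,\mathrm{Var}_\theta\{T_k(Y)\mid X=x_i,Y>0\}}.
$$
This statistic is nonnegative. Under $\theta$, its conditional mean given $n$ and the covariates is exactly one. Let
$$\mathcal C=\{\theta:S(\theta;1)\le3/\delta\},$$
where $G$ ranges over all distributions on $(0,\infty)$.

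We reject $H_1:w_1=1$, $H_2:w_2=1$ or $H_0:w_1=w_2=1$ if no member of $\mathcal C$ satisfies that hypothesis. The test of $H_0$ asks whether one-inflation exists. The other two ask which mechanism is present.

Our asymptotic statements hold uniformly under the following condition, for a fixed small $c_0>0$.

**Condition (C).** $|\beta_0|\ge c_0$; $w_1^0,w_2^0\ge c_0$; $G_0([c_0,1/c_0])\ge c_0$; and $F$ has a density of at least $c_0$ on $\mathcal X$.

**Theorem 2.**

*(a) For every $N_0$, $F$ and $\theta_0$, $\mathrm{pr}(\theta_0\in\mathcal C)\ge1-\delta/3$. Hence the three tests have size at most $\delta$, simultaneously.*

*(b) Under (C), $\sup_{\theta\in\mathcal C}(|\beta-\beta_0|+|w_2-w_2^0|)=O_p(N_0^{-1/2})$. If $N_0^{1/2}(1-w_l^0)\to\infty$ for $l=1$ or $2$, then $H_l$ and $H_0$ are rejected with probability tending to one.*

*(c) Under (C), if $N_0^{1/2}(1-w_l^0)\to0$, no test of $H_l$ of size $\delta$ has limiting power above $\delta$.*

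Leaving the heterogeneity unspecified therefore does not change the rate at which one-inflation can be detected.

### 2.4 Abundance estimation

A large group with negligible catchability leaves almost no trace in the data. An upper confidence limit for $N$ thus requires some restriction on $G$ (Mao and Lindsay, 2007). We assume that $G$ is supported on a known interval $[a,b]$, with $0<a<b<\infty$, and is otherwise arbitrary.

We need a second statistic $S^*$. In the binomial case, let $I=[z_1,z_2]$ be the range of $e^{-\beta^\top x}$ on $\mathcal X$, for $\beta\neq0$. Put
$$Q(z)=(z+a)(z+b)(z-z_1)(z-z_2),\qquad \mathcal Q(r,s)=\int_r^s|Q(z)|^{-1/2}dz,$$
and define
$$
\gamma=\frac{\mathcal Q(-a,0)}{\mathcal Q(-a,z_1)},\qquad
\log R=\frac{\pi\mathcal Q(-a,z_1)}{\mathcal Q(z_1,z_2)},\qquad
\varphi(z)=\frac{\pi\mathcal Q(z_1,z)}{\mathcal Q(z_1,z_2)}\quad(z\in I).\tag{4}
$$
The number $\gamma=\gamma(\beta)\in(0,1)$ is the harmonic measure of $I$ at the origin, in the complement of $I\cup[-b,-a]$.

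Round $\beta$ to a nearest point $\bar\beta$ of $n^{-1/2}\mathbb Z^d$, and compute (4) from $\bar\beta$. Let $j$ be the least integer with
$$R^j\ge n^{1/2}(\log n)^{K-1}.\tag{5}$$
Set $S^*(\theta)=S(\theta;\chi)$, where $\chi(x)=\exp\{\mathrm i j\varphi(e^{-\bar\beta^\top x})\}$. If $\bar\beta=0$, take $\chi=1$.

In the Poisson case, let $j=\lfloor\log n/\log\log n\rfloor$ and $(y)_k=y(y-1)\cdots(y-k+1)$, and set
$$
S^*(\theta)=\frac1j\sum_{k=1}^j\frac{\left(\sum_i[(y_i)_k-\mathbb E_\theta\{(Y)_k\mid X=x_i,Y>0\}]\right)^2}{\sum_i\mathrm{Var}_\theta\{(Y)_k\mid X=x_i,Y>0\}}.
$$

Let $\mathcal C^*$ consist of those $\theta\in\mathcal C$ for which $G$ is supported on $[a,b]$ and $S^*(\theta)\le3/\delta$. With the Horvitz–Thompson sum $\widehat N(\theta)=\sum_i1/q(x_i;\theta)$, our interval $\mathcal I$ is the convex hull of
$$
\Big\{N\ge n:\ \{\widehat N(\theta)-N\}^2\le 3\delta^{-1}N\max_x\{1/q(x;\theta)\}\ \text{ for some }\theta\in\mathcal C^*\Big\}.\tag{6}
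$$
Any point of $\mathcal I$ can serve as a point estimate.

### 2.5 Asymptotic property

Call $r_N$ a *lower rate* for a family of populations if the following holds. For each $\varepsilon>0$ there is $c>0$ such that, for all large $N_0$, the family contains populations of sizes $N_0$ and $N_1$ with $|N_1/N_0-1|\ge cr_{N_0}$ whose data distributions are within $\varepsilon$ in total variation.

In that case no estimator has relative error $o_p(r_N)$ uniformly. Moreover, in the first population, every interval with coverage $1-\delta$ has length at least $cN_0r_{N_0}$ with probability at least $1-2\delta-\varepsilon$.

**Theorem 3.** *Suppose that $G_0$ is supported on $[a,b]$. In parts (b)–(d), assume also (C).*

*(a) For every $N_0$, $F$ and $\theta_0$, $\mathrm{pr}(N_0\in\mathcal I)\ge1-\delta$.*

*(b) In the binomial model, $\sup_{N\in\mathcal I}|N/N_0-1|=O_p(r_{N_0})$, where*
$$r_N=\{N(\log N)^{2K-2}\}^{-\gamma(\beta_0)/2}.\tag{7}$$
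*For each fixed $\beta_0$, this is also a lower rate, even if $\beta_0$ and $F$ are known and one-inflation is known to be absent.*

*(c) In the Poisson model, both statements in (b) hold with sequences of the form*
$$r_N=\exp\Big[-\{\gamma_{\rm P}+o(1)\}\frac{\log N}{\log\log N}\Big],\qquad\gamma_{\rm P}=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}.$$

*(d) In either model, if $G_0$ is supported on at most $L$ points, with $L$ fixed, then*
$$\sup_{N\in\mathcal I}|N/N_0-1|=O_p\{N_0^{-1/2}(\log N_0)^{4d+2}\}.$$

Part (b) shows that a continuous covariate turns the nonidentified problem of Link (2003) into one with a polynomial rate. For example, if $-\beta_0^\top X$ has range $[\log a,\log b]$, symmetry gives $\gamma=1/2$. The exponent depends only on the two ranges, and each additional occasion improves the rate by the factor $(\log N)^{-\gamma}$.

Part (d) includes the models of Liu et al. (2022), for which $L=1$. When those models are correct, protection against arbitrary bounded heterogeneity costs at most a logarithmic factor. The procedure does not use $L$.

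## 3 Extension to covariate-dependent one-inflation

The tendency to avoid recapture may itself depend on the covariates. Consider the binomial model with $G$ on $[a,b]$. Suppose that a specified one of $w_1,w_2$ equals one, and that the other is an arbitrary measurable function $w(x)\in[c_0,1]$.

The mechanism must now be specified. Indeed, the choices $w_2(x)=w(x)$ and $\kappa(x)=\{1/w(x)-1\}(1-f_0)$ give the same conditional count distributions, but different capture probabilities.

We compute $S$ and $S^*$ from the individuals with $Y\ge2$ only. We use $k=2,\dots,K$, condition on $Y\ge2$ throughout, and let their number replace $n$. These statistics depend only on $\theta=(\beta,G)$. Under the zero-truncated one-inflated and one-inflated zero-truncated mechanisms, respectively, take
$$
\widehat N(\theta)=\sum_{i=1}^n\Big\{1+\frac{I(y_i\ge2)f_0(x_i)}{1-f_0(x_i)-f_1(x_i)}\Big\},\qquad
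\widehat N(\theta)=\sum_{i=1}^n\frac1{1-f_0(x_i)},
$$
where the sums run over all captured individuals. Define $\mathcal I_e$ as in (6), with $\max_x(1/q)$ replaced by the largest possible value of a summand.

**Theorem 4.** *Under either mechanism, $\mathrm{pr}(N_0\in\mathcal I_e)\ge1-\delta$ for every $N_0$. Under (C),*
$$\sup_{N\in\mathcal I_e}|N/N_0-1|=O_p(r_{N_0}\log N_0),$$
*with $r_N$ given by (7). For each fixed $\beta_0$, $r_N\log N$ is a lower rate.*

Thus a correct model for the singletons is worth exactly a factor of $\log N$. This contrasts with the case without covariates, in which nothing is lost by discarding them (Böhning and van der Heijden, 2019).

## 4 Discussion

A continuous covariate affects the two questions of this paper differently. Whether one-inflation exists can be decided from local relations among the observed frequencies, at the parametric rate. The abundance requires extrapolation in the index, and so it converges more slowly.

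Both conclusions rest on the independence of $U$ and $X$ and on the assumed link. The contrast between parts (b) and (c) of Theorem 3 shows that the rate for $N$ is sensitive to the count model. We have not treated $K\le3$, or discrete covariates alongside the continuous ones.

Our results concern validity and rates. The critical values come from Markov's inequality and are conservative, and computing $\mathcal C$ requires a search over mixing distributions. We report no numerical study. A sharply calibrated empirical likelihood version remains to be developed.

## References

Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

Bierens, H. J. (1982). *J. Econometrics* 20, 105–134.

Böhning, D. and van der Heijden, P. G. M. (2019). *Ann. Appl. Stat.* 13, 1198–1211.

Chao, A. (1987). *Biometrics* 43, 783–791.

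Demanet, L. and Townsend, A. (2019). *Found. Comput. Math.* 19, 297–331.

Elbers, C. and Ridder, G. (1982). *Rev. Econ. Stud.* 49, 403–409.

Farcomeni, A. and Scacciatelli, D. (2013). *Ann. Appl. Stat.* 7, 2293–2314.

Fox, J. T., Kim, K., Ryan, S. P. and Bajari, P. (2012). *J. Econometrics* 166, 204–212.

Godwin, R. T. (2017). *Biom. J.* 59, 79–93.

Godwin, R. T. (2019). *Biom. J.* 61, 1541–1556.

Godwin, R. T. and Böhning, D. (2017). *J. R. Stat. Soc. C* 66, 425–448.

Grabovsky, Y. and Hovsepyan, N. (2020). *Inverse Problems* 36, 035001.

Holzmann, H., Munk, A. and Zucchini, W. (2006). *Biometrics* 62, 934–936.

Huggins, R. M. (1989). *Biometrika* 76, 133–140.

Huggins, R. M. (2001). *Stat. Probab. Lett.* 54, 147–152.

Johndrow, J. E., Lum, K. and Manrique-Vallier, D. (2016). arXiv:1606.02235.

Link, W. A. (2003). *Biometrics* 59, 1123–1130.

Link, W. A. (2004). *Anim. Biodivers. Conserv.* 27, 87–91.

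Liu, Y., Li, P., Liu, Y. and Zhang, R. (2022). Semiparametric empirical likelihood inference for abundance from one-inflated capture–recapture data. *Biom. J.* 64; arXiv:2507.10388.

Mao, C. X. (2008). *Biometrics* 64, 977–981.

Mao, C. X. and Lindsay, B. G. (2007). *Ann. Statist.* 35, 917–930.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

Wilhelmsen, D. R. (1974). *J. Approx. Theory* 11, 216–220.

Wu, Y. and Yang, P. (2019). *Ann. Statist.* 47, 857–883.

## Supporting Information

Throughout, $c$ and $C$ are positive constants that do not depend on $N_0$ or on the parameters under consideration. Integrals over $\mathcal X$ are with respect to Lebesgue measure. In the lower bounds, we take $c_0<\min\{1/3,\,a,\,1/b,\,1/(2\,\mathrm{vol}\,\mathcal X)\}$.

### S1 Differential identities and proof of Theorem 1

Define the observable functions
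$$\rho=e_3/e_2,\qquad\ell=2-c_2\rho,\qquad\Lambda=\rho+c_2\rho^2-c_3e_4/e_2.$$
Equations (2) and (3) give
$$\rho'=\Lambda,\qquad(\log m_2)'=\ell.\tag{S1}$$
The function $\Lambda$ is analytic in $t$, and it is not identically zero. Otherwise $m_2$ would be an exponential function, whereas it is positive, bounded and nonconstant.

Put $\mathcal Lg=(1-\ell)g-g'$ and $\mathcal Mg=g'+\ell g$. Then
$$m_2\mathcal Lg=m_2g-(m_2g)',\qquad m_2\mathcal Mg=(m_2g)'.$$
By (3), $\{e_1-\tau(1-w_2)\}/e_2=(m_1+\tau\kappa)/m_2$. Since $m_1-m_1'=m_2$, we obtain
$$\mathcal L\Big\{\frac{e_1-\tau(1-w_2)}{e_2}\Big\}=1+\frac{\tau\kappa}{m_2}.\tag{S2}$$
The operator $\mathcal M$ annihilates $1/m_2$, so
$$\mathcal M\{\mathcal L(e_1/e_2)-1\}=\tau(1-w_2)\,\mathcal{ML}(1/e_2).\tag{S3}$$
Because $m_2/e_2=q/(w_1w_2)$,
$$\mathcal{ML}(1/e_2)=\frac{f_0''-f_0'}{w_2m_2}>0.\tag{S4}$$
Here $f_0''-f_0'$ equals $K(K+1)\int s^2(1+s)^{-K-2}dG$ in the binomial case and $m_2$ in the Poisson case.

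**Proof of Theorem 1.** Suppose that two parameter sets, the second marked by a tilde, give the same observed distribution. By continuity, they give the same functions $e_k$ on $\mathcal X$. Hence
$$\Lambda\nabla t=\nabla\rho=\Lambda\nabla\tilde t.$$
As a function of either index, $\Lambda$ has isolated zeros. So both indices are constant on any ball on which $\Lambda$ vanishes. It follows that $\nabla t=\nabla\tilde t$ on a dense set, and therefore $t=\tilde t$.

By (S1), $\tilde m_2=\lambda m_2$ on a nondegenerate interval, for some constant $\lambda$. By analyticity this holds on $\mathbb R$. Now $m_2'$ is the convolution of the law of $-\log U$ with a nonzero, exponentially decaying kernel. The Fourier transform of that kernel is analytic, so its zeros are isolated. Thus $\tilde G=\lambda G$, which forces $\lambda=1$.

Equations (S3) and (S4) determine $w_2$, and (S2) then determines $w_1$. This gives $q$. Finally, $F$ is proportional to the observed covariate distribution divided by $q$, and $1-\alpha=\int q\,dF$. ∎

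### S2 Proof of Theorem 2

Part (a) is Markov's inequality. For (c), replace $w_l^0$ by one. Since $h(1,x)\ge c$, every $h(y,x)$ changes by a relative amount $O(1-w_l^0)$. The $\chi^2$ divergence for one individual is then $o(1/N_0)$, so the total variation distance between the two experiments tends to zero.

For (b), let $\mathcal E$ be the event that

- $n\ge cN_0$;
- every cell contains at least $cn$ times its volume of observations;
- $S(\theta_0;1)\le A_0$, for a constant $A_0$.

Under (C), $q^0\ge c$, and the observed covariates have a density of at least $c$. Each cell has diameter at most $2\eta_n$ and volume at least $cn^{-1/2}$. The Chernoff and Markov inequalities therefore give $\mathrm{pr}(\mathcal E)\ge1-1/A_0-o(1)$. On $\mathcal E$ we have $\sum_i\omega_i^2\le C/n$. From now on, constants may depend on $A_0$.

Write $E_k=e_k-e_k^0$ and $\epsilon_n=n^{-1/2}(\log n)^{4d+2}$. Fix a smooth probability density $\psi_0$ with compact support in the interior of $\mathcal X$.

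**Lemma 1.** *On $\mathcal E$, for large $N_0$, every $\theta\in\mathcal C$ satisfies*
$$\max_k\|E_k\|_{C^1}+\|\kappa/m_2-\kappa^0/m_2^0\|_\infty\le C\epsilon_n,$$
$$|\beta-\beta_0|+|w_2-w_2^0|+\Big|\int\psi_0(\kappa/m_2-\kappa^0/m_2^0)\Big|\le Cn^{-1/2}.$$

The lemma proves (b). In particular, if some member of $\mathcal C$ has $w_1=1$, then $\kappa=0$. As $m_2^0\le C$, this forces $1-w_1^0\le\kappa^0\le Cn^{-1/2}$.

**Proof of Lemma 1.**

*Step 1: analyticity that is uniform in $G$.* For complex $|\zeta|\le1$, the integrands of $m_k$ and of $1-f_0$, evaluated at $se^\zeta$, have modulus at most $C\min(s,1)$. Also $1-f(0;s)\ge c\min(s,1)$. Hence, for real $t$,
$$|m_k(t+\zeta)|+|1-f_0(t+\zeta)|\le C\{1-f_0(t)\}.$$
Since $q=1-w_1+w_1(1-f_0)$, this gives $|q(t+\zeta)|\le Cq(t)$. Cauchy's estimate then gives $|q(t+\zeta)|\ge q(t)/2$ for $|\zeta|\le c$.

By (3), the $e_k$ are holomorphic and bounded on a fixed strip around the real axis, uniformly over all $\theta$. In particular, their derivatives of each order are uniformly bounded.

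*Step 2: a weak bound.* The Fourier transform of $e^{-|x|}$ is proportional to $(1+|\xi|^2)^{-(d+1)/2}$. A function in $C^d(\mathcal X)$ extends to the Sobolev space $H^d(\mathbb R^d)$ with a comparable norm (Stein, 1970, Chapter VI), and $d\ge(d+1)/2$. The Cauchy–Schwarz inequality therefore gives
$$\Big|\sum_i\omega_i\xi_{ik}\psi(x_i)\chi(x_i)\Big|\le Cn^{-1/2}\|\psi\|_{C^d}\,S(\theta;\chi)^{1/2}.$$
Suppose that $S(\theta;\chi)$ and $S(\theta_0;\chi)$ are both bounded by a constant. Subtracting the two sums and replacing the cell averages by integrals yields
$$\Big|\int\psi\chi E_k\Big|\le Cn^{-1/2}\|\psi\|_{C^d}+C\eta_n\,\mathrm{Lip}(\psi\chi E_k).\tag{S5}$$
Let $D=\max_k\sup\{|\int\psi E_k|:\|\psi\|_{C^d}\le1\}$. Taking $\chi=1$ gives
$$D\le Cn^{-1/2}+C\eta_n\max_k\|E_k\|_{C^1}.\tag{S6}$$

*Step 3: a strong bound.* By Step 1 and Bernstein's approximation theorem, there is a polynomial $P$ of degree $J$ with $\|E_k-P\|_{C^1}\le Ce^{-cJ}$. On a convex body, $\|\nabla P\|_\infty\le CJ^2\|P\|_\infty$ (Wilhelmsen, 1974). Thus $|P|\ge\|P\|_\infty/2$ on a set of volume $cJ^{-2d}$, and so $\|P\|_\infty\le CJ^d\|P\|_2$. Consequently
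$$\|P\|_2^2=\int PE_k+\int P(P-E_k)\le C(J^{3d}D+e^{-cJ})\|P\|_2.$$
Taking $J$ to be a large multiple of $\log n$, we obtain
$$\|E_k\|_{C^1}\le C(\log n)^{4d+2}(D+n^{-1}).$$
Since $\eta_n(\log n)^{4d+2}\to0$, (S6) now gives $D\le Cn^{-1/2}$ and $\|E_k\|_{C^1}\le C\epsilon_n$. In particular, $e_2\ge c$ on $\mathcal X$, because $e_2^0\ge c$.

*Step 4: the parameters.* Let $\Pi$ be a fixed polynomial in $1/e_2$, the $e_k$ and their partial derivatives. Then $\Pi-\Pi^0$ is a linear combination of the $E_k$ and their derivatives. Its coefficients are functions with bounded derivatives of each order. Integration by parts gives
$$\Big|\int\psi(\Pi-\Pi^0)\Big|\le Cn^{-1/2}\quad\text{for }\psi=\psi_0\text{ and }\psi=\psi_0\Lambda^0.\tag{S7}$$

We claim that $\int\psi_0(\Lambda^0)^2\ge c$ under (C). The distributions on $[0,\infty]$ with $G([c_0,1/c_0])\ge c_0$ form a weakly compact set, and the integrands of the $m_k$ are continuous on $[0,\infty]$. For each such $G$, the function $m_2$ is positive, bounded and nonconstant. The integral is therefore positive and continuous in $(\beta_0,G_0)$ on a compact set, which proves the claim.

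By (S1),
$$\Lambda^0(\beta_0-\beta)=\nabla(\rho^0-\rho)+\beta(\Lambda-\Lambda^0).$$
Integrating against $\psi_0\Lambda^0$ and using (S7) gives $|\beta-\beta_0|\le Cn^{-1/2}$.

Differentiation in $t$ is the operator $|\beta|^{-2}\beta^\top\nabla$. Replacing $\beta$ by $\beta_0$ in this operator changes (S2) and (S3) by $O(n^{-1/2})$. Integrate (S3) against $\psi_0$, for both $\theta$ and $\theta_0$. Under $\theta_0$ the expression (S4) is at least $c$, so (S7) gives $|w_2-w_2^0|\le Cn^{-1/2}$.

Finally, (S2) and (S7) give the integrated bound for $\kappa/m_2$. As (S2) involves only first derivatives, Step 3 gives the uniform bound. ∎

### S3 An approximation lemma

The constants in this section are uniform for $(z_1,z_2)$ in compact subsets of $\{0<z_1<z_2\}$. Primes in this section denote derivatives with respect to the argument shown.

**Lemma 2.** *Fix an integer $M\ge2K$. The following hold for all large $j$.*

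*(i) There is a real function $\Psi$ on $I$ such that*
$$\Psi(z)\,dz=R^{j(1-\gamma)}\,\mathrm{Re}\{A(\varphi)e^{\mathrm ij\varphi}\}\,d\varphi.$$
*Here $A$ is analytic on $[0,\pi]$, does not depend on $j$, and vanishes to order at least $M$ at both ends. Uniformly in $u\in[a,b]$,*
$$\int_I\frac{\Psi(z)\,dz}{u+z}=\frac1u+O(R^{-j\gamma}),\qquad\int_I\frac{\Psi(z)\,dz}{(u+z)^2}=\frac1{u^2}+O(jR^{-j\gamma}).$$
*Moreover, $|\int_I\Psi(z)z^{-1}dz|\asymp j$.*

*(ii) There is a real function $\sigma$ with $|\sigma|\le C$ such that $W(z)=\int_a^b\sigma(u)(u+z)^{-1}du$ satisfies*
$$|W(0)|\asymp R^{-j\gamma},\qquad|W'(0)|\asymp jR^{-j\gamma},\qquad\max_I|W^{(k)}|\le Cj^kR^{-j}\quad(0\le k\le K).$$

**Proof.** Let $I^-=[-b,-a]$. On the Riemann sphere slit along $I$ and $I^-$, define
$$\Phi(z)=\exp\Big\{-\frac\pi{\mathcal Q(z_1,z_2)}\int_{z_1}^zQ(s)^{-1/2}ds\Big\},$$
with $Q^{1/2}>0$ on $(-a,z_1)$. The periods of the exponent are multiples of $2\pi\mathrm i$, so $\Phi$ is holomorphic and has no zeros. It satisfies $\Phi(\bar z)=\overline{\Phi(z)}$.

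Its boundary values are $e^{\pm\mathrm i\varphi}$ on $I$, and they have modulus $R$ on $I^-$. At $z_1,z_2,-a,-b$ it equals $1,-1,R,-R$, respectively. Also $\Phi(0)=R^{1-\gamma}$, $\Phi'(0)\ne0$ and $\Phi(\infty)<0$. Put
$$P(v)=\{(v^2-1)(R^2-v^2)\}^M\{v-\Phi(\infty)\}.$$
Then $P(\Phi)$ vanishes at infinity and does not vanish at the origin.

*A contour identity.* Let $\Sigma$ be either slit. Parametrize its exterior by the Joukowski map $z=\mathcal J(\zeta)$, $|\zeta|>1$, where $\mathcal J(\zeta)$ is the midpoint of $\Sigma$ plus $|\Sigma|(\zeta+\zeta^{-1})/4$. By reflection, $\Phi\circ\mathcal J$ extends to a fixed annulus around the unit circle. Inside the circle, $|\Phi|\le1$ if $\Sigma=I$, and $|\Phi|\ge R$ if $\Sigma=I^-$.

Let $V$ be $\Phi^{\pm j}P(\Phi)$ times a function holomorphic near $\Sigma$. For $z\in\Sigma$, define
$$V^\Sigma(z)=\frac1{2\pi\mathrm i}\oint_\Sigma\frac{V(s)}{s-z}\,ds,$$
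along a small counterclockwise contour around $\Sigma$. In the $\zeta$-plane, move the contour to a fixed circle $|\zeta|=\varrho<1$. It crosses the two preimages of $z$, at which $\mathcal J'/(\mathcal J-z)$ has residue one. Hence
$$V^\Sigma(z)=V(z+\mathrm i0)+V(z-\mathrm i0)+V_{\rm rem}(z).\tag{S8}$$
The remainder is holomorphic on a fixed neighbourhood of $\Sigma$, where it is bounded by $C\max_{|\zeta|=\varrho}|V|$.

On either slit, $z$ is an analytic function of $\arg\Phi$. Its derivative is a constant multiple of $|Q|^{1/2}$ and has simple zeros at the two ends. Each $z$-derivative of the boundary terms in (S8) therefore costs at most a factor $Cj$ and two orders of vanishing of $P(\Phi)$. Since $M\ge2K$, we may differentiate $K$ times.

*Proof of (i).* Let
$$H=\{\Phi(0)/\Phi\}^j\,P(\Phi)/P\{\Phi(0)\},\qquad V(z)=H(z)/z,$$
and put $\Psi(z)=\pi^{-1}\mathrm{Im}\,V(z+\mathrm i0)$ on $I$. This function has the stated form.

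The function $V$ has residue one at the origin and vanishes at infinity. Apply the residue theorem to $V(s)/(s+u)$, and collapse the contour around $I$ onto $I$. This gives
$$\int_I\frac{\Psi(z)\,dz}{u+z}-\frac1u=V^{I^-}(-u).$$
On $I^-$ and on the corresponding inner circle, $|V|\le CR^{-j\gamma}$. So (S8) bounds the right side by $CR^{-j\gamma}$ and its derivative by $CjR^{-j\gamma}$.

Applying the residue theorem to $H(s)/s^2$ instead gives $\int_I\Psi(z)z^{-1}dz=H'(0)+O(R^{-j\gamma})$, and $|H'(0)|\asymp j$.

*Proof of (ii).* Let $V=(\Phi/R)^jP(\Phi)$. Since $V(\infty)=0$, Cauchy's formula gives $V=V_I+W$. Here $V_I$ and $W$ are the Cauchy integrals of the jumps of $V$ across $I$ and $I^-$. Thus $W$ has the stated form, with $\sigma(u)=-\pi^{-1}\mathrm{Im}\,V(-u+\mathrm i0)$, which is bounded.

The jump across $I$ is $O(R^{-j})$, so $V_I(0)$ and $V_I'(0)$ are $O(R^{-j})$. On the other hand, $|V(0)|\asymp R^{-j\gamma}$ and $|V'(0)|\asymp jR^{-j\gamma}$. This proves the two statements at the origin. On $I$ we have $W=V^I$, and (S8) gives the derivative bounds. ∎

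### S4 Coverage and upper bounds in Theorem 3

Both $S(\theta_0;1)$ and $S^*(\theta_0)$ have conditional mean one. The sum $\widehat N(\theta_0)$ has mean $N_0$ and variance at most $N_0\max_x(1/q^0)$. Three applications of Markov's inequality prove (a).

**Reduction to one scalar.** Work on $\mathcal E$, and let $\theta\in\mathcal C^*$. Fix $x^*\in\mathcal X$, and put
$$\lambda=m_2(x^*)/m_2^0(x^*)\asymp1,\qquad\mu=G-\lambda G_0.$$
The signed measure $\mu$ has bounded variation and total mass $1-\lambda$.

Since $\nabla\log m_2=\ell\beta$, Lemma 1 gives $m_2=\lambda m_2^0+O(\epsilon_n)$ on $\mathcal X$. Lemma 1 and (3) then give
$$\nu=\nu^0/\lambda+O(\epsilon_n),\qquad\kappa=\lambda\kappa^0+O(\epsilon_n),\qquad m_k=\lambda m_k^0+O(\epsilon_n)\quad(1\le k\le K).\tag{S9}$$
Because $1/q=\nu(1+\kappa)/w_2$, we have $\|1/q-1/q^0\|_\infty\le C(|1-\lambda|+\epsilon_n)$. It follows from (6) that
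$$\sup_{N\in\mathcal I}|N/N_0-1|\le C\sup_{\theta\in\mathcal C^*}|1-\lambda|+O_p(\epsilon_n).\tag{S10}$$
It remains to bound $|1-\lambda|$.

**Binomial model.** By Lemma 1, $\bar\beta$ is within $Cn^{-1/2}$ of $\beta_0$, so it belongs to a set containing a bounded number of grid points. By Markov's inequality, we may assume that $S(\theta_0;\chi)$ is bounded by a constant for all the corresponding $\chi$. The probability lost can be made arbitrarily small. Hence (S5) applies to the function $\chi$ used in $S^*(\theta)$.

We now regard the functions for $\theta$ and $\theta_0$ as functions of the common index $t=\bar\beta^\top x$. This changes their values by $O(n^{-1/2})$. With $z=e^{-t}\in I$, put
$$\Delta_k=m_k-\lambda m_k^0=\int\Big(\frac u{u+z}\Big)^kd\mu(u).$$
By (S9), $\Delta_k=O(\epsilon_n)$. For a function $g$ on $I$, define
$$[g]_p=\sup_A\Big|\int_0^\pi g\,A(\varphi)e^{\mathrm ij\varphi}d\varphi\Big|,$$
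where $A$ ranges over the complex functions in the unit ball of $C^p(\mathbb R)$ that vanish outside $[0,\pi]$.

*Step 1: there is $p_0=p_0(d)$ such that $[E_k]_{p_0}\le Cn^{-1/2}$.* Let $x^-$ and $x^+$ minimize and maximize the index on $\mathcal X$, with values $t^-$ and $t^+$. The slice of $\mathcal X$ at level $(t^-+t^+)/2$ contains a $(d-1)$-dimensional disc of radius at least $c$. To see this, shrink a fixed interior ball towards $x^-$ or $x^+$ until its centre is at that level.

Let $\varpi$ be a smooth probability density supported in this disc, or a point mass if $d=1$. For $0<v<1$ and $y$ in the disc, consider the point
$$x=(1-v)^2x^-+2v(1-v)y+v^2x^+\in\mathcal X.$$
Its index is $(1-v)t^-+vt^+$, so $v$ is an affine function of $x$ and determines $\varphi$. The map $(v,y)\mapsto x$ is injective, with Jacobian proportional to $\{v(1-v)\}^{d-1}$.

Push the measure $A(\varphi)\,d\varphi\,\varpi(y)\,dy$ forward under this map, and let $\psi$ be the resulting density. Then
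$$\int_{\mathcal X}\psi\chi g=\int_0^\pi g\,Ae^{\mathrm ij\varphi}d\varphi$$
for every continuous function $g$ of the index.

The $x$-derivatives of $y$, of $\varphi$ and of the reciprocal Jacobian, up to order $d+1$, are bounded by a fixed negative power of $v(1-v)$. In contrast, $A$ and its first $d$ derivatives are $O[\{v(1-v)\}^{(p_0-d)/2}]$. For large $p_0$, therefore, $\|\psi\|_{C^d}\le C$ and $\mathrm{Lip}(\psi\chi)\le Cj$. Now (S5) gives
$$[E_k]_{p_0}\le Cn^{-1/2}+C\eta_nj\epsilon_n\le Cn^{-1/2}.$$

*Step 2: a recursion.* Let $\rho_*=m_K^0/m_{K-1}^0=e_K^0/e_{K-1}^0$. By (3),
$$\Delta_K=\rho_*\Delta_{K-1}+\nu^{-1}(E_K-\rho_*E_{K-1}).$$
The coefficients have bounded derivatives, and $t$ is a smooth function of $\varphi$ on $[0,\pi]$. Hence, for each fixed $p\ge p_0$,
$$[\Delta_K]_p\le C([\Delta_{K-1}]_p+n^{-1/2}).\tag{S11}$$
For $k<K$, (2) gives $\Delta_k'=k(\Delta_k-\Delta_{k+1})$. One integration by parts in $\varphi$ gives
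$$[\Delta_k]_{p+1}\le Cj^{-1}([\Delta_k]_p+[\Delta_{k+1}]_p).\tag{S12}$$
We deduce by induction on $p\ge p_0$ that
$$[\Delta_k]_p\le C_p(n^{-1/2}j^{k-K}+\epsilon_nj^{p_0-p})\qquad(1\le k\le K).$$
For $p=p_0$ this follows from $\Delta_k=O(\epsilon_n)$. The induction step uses (S12) for $k<K$, and then (S11) for $k=K$.

Since $j\asymp\log n$, the choice $p=p_0+4d+2+K$ gives
$$[\Delta_k]_p\le Cn^{-1/2}j^{k-K}.\tag{S13}$$

*Step 3: extrapolation.* Take $M>p$ in Lemma 2(i). Multiply its first expansion by $u$ and integrate with respect to $\mu$:
$$1-\lambda=\int_I\Psi\Delta_1\,dz+O(R^{-j\gamma}).\tag{S14}$$
By (5), $R^j\asymp n^{1/2}j^{K-1}$. By (S13), the integral is therefore at most $CR^{j(1-\gamma)}n^{-1/2}j^{1-K}\le CR^{-j\gamma}$.

Finally, $\gamma$ is Lipschitz in $\beta$ on $\{c\le|\beta|\le C\}$, so $\gamma(\bar\beta)=\gamma(\beta_0)+O(n^{-1/2})$. Hence $R^{-j\gamma}\asymp r_{N_0}$. Since $\epsilon_n=o(r_{N_0})$, (S10) proves the upper bound in (b).

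**Poisson model.** We may assume that $S^*(\theta_0)$ is bounded by a constant. For a Poisson variable with mean $s\le C$,
$$\mathbb E\{(Y)_k^2\}=\sum_l\binom kl^2l!\,s^{2k-l}\le C^kk!.$$
The conditional variances in $S^*$ satisfy a bound of the same form. Also,
$$\mathbb E_\theta\{(Y)_k\mid X=x,Y>0\}=\nu e^{kt}\int u^kdG+I(k=1)(1-w_2+\nu\kappa).$$
By Lemma 1 and (S9), this differs from its true value by
$$\lambda^{-1}\nu^0e^{k\beta_0^\top x}\int u^kd\mu+O(C^k\epsilon_n).$$
The bounds on $S^*(\theta)$ and $S^*(\theta_0)$ show that the sample average of this difference is at most $C^k(j\,k!/n)^{1/2}$ in absolute value. Therefore
$$\Big|\int u^kd\mu\Big|\le C^k(k!)^{1/2}\epsilon_n\qquad(1\le k\le j).\tag{S15}$$

Let $P_j$ be the Chebyshev polynomial of degree $j$ for $[a,b]$, scaled so that $P_j(0)=1$. On $[a,b]$ it is bounded by $1/\cosh(j\gamma_{\rm P})$, and its coefficients are bounded by $C^j$. Integrating $1=P_j-(P_j-1)$ with respect to $\mu$ gives
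$$|1-\lambda|\le Ce^{-j\gamma_{\rm P}}+C^j(j!)^{1/2}\epsilon_n.$$
Our choice of $j$ gives $\log j!\le\log n-j\log\log\log n$. The second term is thus $o(e^{-j\gamma_{\rm P}})$, and the upper bound in (c) follows.

**Finite mixtures.** Let $G_0$ be supported on $u_1,\dots,u_L$. In the binomial case, take equally spaced points $s_1,\dots,s_{2L+1}$ spanning $I$, and put
$$V_1(u)=\frac{\prod_{i=1}^L(1-u/u_i)^2}{\prod_{l=1}^{2L+1}(1+u/s_l)},\qquad V_2(u)=(1-u/a)V_1(u).$$
By partial fractions, each function has the form $1+\sum_la_lu/(u+s_l)$ with bounded coefficients. Both vanish at the $u_i$. Since $\Delta_1=O(\epsilon_n)$,
$$\int V_r\,dG=\int V_r\,d\mu=1-\lambda+O(\epsilon_n)\qquad(r=1,2).$$
But $V_1\ge0\ge V_2$ on $[a,b]$, so $|1-\lambda|\le C\epsilon_n$. In the Poisson case, omit the denominator and use (S15) for $k\le2L+1$. Together with (S10), this proves (d). ∎

### S5 Lower bounds in Theorem 3

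The *intensity* of a population is the measure $Nh(y,x)\,dF(x)$ on $\mathcal X\times\{y\ge1\}$.

**Lemma 3.** *Let two populations have intensities $\mathfrak m_0$ and $\mathfrak m_1$. Suppose that $N_1/N_0\to1$, that the first capture probability is bounded away from zero and one, and that*
$$\int(d\mathfrak m_1/d\mathfrak m_0-1)^2\,d\mathfrak m_0\le\varepsilon^2+o(1)$$
*for some $\varepsilon\in(0,1]$. Then their data distributions are within $C\varepsilon+o(1)$ in total variation.*

**Proof.** By the Cauchy–Schwarz inequality, the two means of $n$ differ by at most $\{\varepsilon+o(1)\}N_0^{1/2}$. The two variances are of order $N_0$, and their ratio tends to one. By the local limit theorem, the two binomial laws of $n$ are within $C\varepsilon+o(1)$.

Given $n$, the records are independent draws from the normalized intensities. These have $\chi^2$ divergence at most $C\{\varepsilon^2+o(1)\}/N_0$. For $n\le N_0$, the product measures are therefore within $C\varepsilon+o(1)$. ∎

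In the two constructions below, $F$ is uniform and $w_1=w_2=1$. We choose $G_0$ and a signed measure $\mu$ with $G_0+\mu\ge0$ and total mass $\bar\mu\to0$. We then set
$$G_1=\frac{G_0+\mu}{1+\bar\mu},\qquad N_1=\lfloor N_0(1+\bar\mu)\rfloor.$$
Up to a rounding error that contributes $o(1)$, the integral in Lemma 3 is at most
$$N_0\sup_x\sum_{y\ge1}\frac{\{\int f(y;ue^t)\,d\mu\}^2}{f_y^0(t)}.\tag{S16}$$

**Binomial model.** Compute (4) from $\beta_0$, and define $j$ by (5) with $N_0$ in place of $n$. Let $G_0$ be uniform on $[a,b]$. Put $d\mu=\varepsilon\sigma(u)u^{-1}du$, with $\sigma$ from Lemma 2(ii). For small $\varepsilon$, the measure $G_0+\mu$ is nonnegative.

Define $\Delta_k=\int\{u/(u+z)\}^kd\mu$. Then $\Delta_1=\varepsilon W$ and $\Delta_{k+1}=\Delta_k+(z/k)\,d\Delta_k/dz$. On $I$, therefore,
$$|\Delta_k|\le C\varepsilon j^{K-1}R^{-j}\le C\varepsilon N_0^{-1/2}\qquad(1\le k\le K).$$
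For $y\ge1$, $f_y$ is a fixed linear combination of $m_y,\dots,m_K$, and $f_y^0\ge c$. So (S16) is at most $C\varepsilon^2$. Meanwhile $|\bar\mu|=\varepsilon|W(0)|\asymp\varepsilon r_{N_0}$. Lemma 3 proves the lower bound in (b).

**Poisson model.** By Chebyshev's extremal theorem, the distance in $C[a,b]$ from $1$ to the span of $u,\dots,u^j$ is $1/\cosh(j\gamma_{\rm P})$. By the Hahn–Banach theorem, there is a signed measure $\mu$ of total variation one that annihilates this span and has $\bar\mu=1/\cosh(j\gamma_{\rm P})$. Let $G_0=|\mu|$.

For $y\ge1$, expand
$$f(y;s)=\sum_{l\ge y}\frac{(-1)^{l-y}s^l}{y!\,(l-y)!}.$$
With $l_y=\max(y,j+1)$, this gives $|\int f(y;ue^t)\,d\mu|\le C^{l_y}/l_y!$. Also $f_y^0\ge c^y/y!$. Hence (S16) is at most $N_0C^j/j!$.

Choose the least $j$ for which this bound is at most $1/\log N_0$. Then $j=\{1+o(1)\}\log N_0/\log\log N_0$, and Lemma 3 proves the lower bound in (c). ∎

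### S6 Proof of Theorem 4

Under the corresponding mechanism, the contribution of each member of the population to $\widehat N(\theta_0)$ is nonnegative and has mean one. Its variance is at most its largest value. Coverage follows as in Section S4.

**Upper bound.** Given $Y\ge2$, we have $e_k=\nu m_k$ for $k\ge2$, now with $\nu=1/(1-f_0-f_1)$. The number of such individuals is at least $cN_0$ with probability tending to one, and their covariate density is at least $c$.

As $G$ is supported on $[a,b]$, the $e_k$ are uniformly analytic near the range of the index. The bounds on $E_k$ and $\beta$ in Lemma 1 therefore remain valid, with the same proof. So do the bounds $\Delta_k=O(\epsilon_n)$ and (S13) for $k\ge2$. None of these arguments uses $e_1$.

Multiply the second expansion in Lemma 2(i) by $u^2$ and integrate with respect to $\mu$. By (S13),
$$1-\lambda=\int_I\Psi\Delta_2\,dz+O(jR^{-j\gamma})=O(jR^{-j\gamma}).\tag{S17}$$

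We must also bound $\Delta_1$. Since $d(z\Delta_1)/dz=\Delta_2$, there is a constant $\Gamma$ such that
$$\Delta_1=\Gamma/z+\widetilde\Delta_1,\qquad\widetilde\Delta_1=z^{-1}\int_{z_1}^z\Delta_2=O(\epsilon_n).$$
As a function of $t$, $\widetilde\Delta_1$ satisfies $\widetilde\Delta_1'=\widetilde\Delta_1-\Delta_2$. The induction leading to (S13) thus applies with $\widetilde\Delta_1$ in place of $\Delta_1$. Now (S14) becomes
$$1-\lambda=\Gamma\int_I\Psi(z)z^{-1}dz+O(R^{-j\gamma}).$$
The integral has order $j$, so (S17) gives $\Gamma=O(R^{-j\gamma})$.

Hence $m_k-m_k^0=O(jR^{-j\gamma})$ on $\mathcal X$ for every $k\le K$. The same bound holds for $f_0$, for $f_1$ and for the summands of $\widehat N(\theta)$. Since $jR^{-j\gamma}\asymp r_{N_0}\log N_0$, the upper bound follows as in (S10).

**Lower bound.** Let the first population have uniform $F_0$, uniform $G_0$ and $w\equiv1/2$. Choose $j$ as in the binomial part of Section S5, but now put $d\mu=\varepsilon\sigma(u)u^{-2}du$. Then
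$$\Delta_2=-\varepsilon\frac{dW}{dz},\qquad\Delta_1=\varepsilon\frac{W(0)-W(z)}z,\qquad\bar\mu=-\varepsilon\frac{dW}{dz}(0).$$
By Lemma 2(ii), $|\bar\mu|\asymp\varepsilon jR^{-j\gamma}$. Writing $\tilde f_y=\int f(y;ue^t)\,d(G_0+\mu)$, we also have
$$\tilde f_1-f_1^0=O(\varepsilon R^{-j\gamma}),\qquad\tilde f_y-f_y^0=O(\varepsilon N_0^{-1/2})\quad(y\ge2).$$

Let the second population have mixing distribution $G_1=(G_0+\mu)/(1+\bar\mu)$. Give it expected numbers $N_0A_1\,dF_0$ of ordinary individuals and $N_0A_2(x)\,dF_0$ of individuals subject to inflation, where $A_1=(1+\bar\mu)/2$. The ordinary individuals contribute the intensity $N_0\tilde f_y\,dF_0/2$.

Choose $A_2$ so that the singleton intensities of the two populations agree. Under the zero-truncated one-inflated mechanism, this requires
$$A_2=\tfrac12-\tfrac12(\tilde f_1-f_1^0)=\tfrac12+O(\varepsilon R^{-j\gamma}).$$
Under the one-inflated zero-truncated mechanism, it requires
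$$\frac{A_2}{1+\bar\mu}\sum_{y\ge1}\tilde f_y=\frac12\sum_{y\ge1}f_y^0-\frac12(\tilde f_1-f_1^0),$$
so that $A_2=A_1+O(\varepsilon R^{-j\gamma})$.

These choices define a population with
$$w=\frac{A_1}{A_1+A_2},\qquad dF_1\propto(A_1+A_2)\,dF_0,\qquad N_1=\Big\lfloor N_0\int(A_1+A_2)\,dF_0\Big\rfloor.$$
It satisfies (C) for large $N_0$. Under either mechanism, $|N_1/N_0-1|\ge c\varepsilon jR^{-j\gamma}$. Apart from rounding, the two intensities agree at $y=1$ and have ratio $1+O(\varepsilon N_0^{-1/2})$ for $y\ge2$. Lemma 3 completes the proof. ∎
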